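\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[Sharp stepsize of the gradient-push algorithm]{On the sharp stepsize of the gradient-push algorithm on directed graphs with nonconvex local costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The gradient-push algorithm minimizes an average of local costs over a directed graph. For smooth, possibly nonconvex local costs with a $\beta$-strongly convex average, Choi, Kim and Yun proved linear convergence to an $O(\alpha)$-neighborhood of the optimizer when the stepsize $\alpha$ is below a bound proportional to the spectral gap. We find the sharp form of this result. On every strongly connected network that does not mix in a single step, the critical stepsize is $(1+o(1))\beta/\Gamma$ as $\beta\to0$, where $\Gamma$ is the value of an explicit semidefinite program. The worst-case limiting error is also determined with its exact constant. We then show that the spectral gap need not restrict the stepsize. For every condition number it suffices that $\alpha\le\beta/(320\bar L^2H)$, where $\bar L$ is the mean smoothness constant and $H$ is the maximal hitting time of the network. On graphs of bounded degree with the usual weights, this is optimal in terms of $\bar L$ up to a constant factor. On the directed cycle with $n$ agents, the stepsize improves from order $n^{-2}$ to the sharp order $n^{-1}$.
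\end{abstract}

\maketitle

\section{Introduction}

We study the problem
\begin{equation}\label{goal}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which each of $n\ge2$ agents holds one cost $f_i$ and sends messages along the edges of a directed graph. The basic method for this setting is the gradient-push algorithm of Nedi\'c and Olshevsky \cite{NO1}, which adds gradient steps to the push-sum protocol \cite{KDG}. With a column stochastic matrix $W$, a stepsize $\alpha>0$, arbitrary $x_i(0)\in\R^d$ and $y_i(0)=1$, it reads
\begin{equation}\label{GP}
\begin{aligned}
w_i(t+1)&=\sum_{j=1}^nW_{ij}x_j(t),& y_i(t+1)&=\sum_{j=1}^nW_{ij}y_j(t),\\
z_i(t+1)&=\frac{w_i(t+1)}{y_i(t+1)},& x_i(t+1)&=w_i(t+1)-\alpha\nabla f_i(z_i(t+1)).
\end{aligned}
\end{equation}

The first analyses \cite{NO1,NO2} concern diminishing stepsizes. Choi, Kim and Yun \cite{CKY} treated a constant stepsize, assuming only that each $f_i$ is $L$-smooth and that $f$ is $\beta$-strongly convex. They obtained linear convergence to an $O(\alpha)$-neighborhood of the optimizer $x_*$. Their stepsize is at most of order $\frac{1-\sigma}{\sigma}\frac{\beta}{L^2}$, where $1-\sigma$ is the spectral gap of $W$, and it is much smaller on unbalanced graphs. H.~Choi, W.~Choi and G.~Kim \cite{CCK} later reached stepsizes of order $1/L$, but for local costs that are strongly convex or convex quadratic.

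More is known on undirected graphs. For decentralized gradient descent (DGD), convex local costs were treated in \cite{YLY}. For nonconvex local costs, Choi and J.~Kim \cite{CK} obtained a range of order $(1-\sigma)\beta/L^2$ and showed by a two-agent quadratic example that it is asymptotically sharp on that network. Choi \cite{C} gave a criterion for individual instances. For symmetric $W$ and strongly convex local costs, the limiting error was bounded in \cite{LM} and expanded to first order in \cite{VMD}. These results leave two questions open under the hypotheses of \cite{CKY}.

\medskip
\noindent\emph{\textbf{Question 1}: On a given directed graph, what is the largest admissible stepsize, and how large can the limiting error be?}

\medskip
\noindent\emph{\textbf{Question 2}: Does the stepsize have to shrink in proportion to the spectral gap?}
\medskip

We answer Question 1 with exact constants in the limit of large condition number. The threshold is $\beta/\Gamma$, where $\Gamma$ is defined in \eqref{Gamma}. At a fraction $\theta<1$ of the threshold, the worst limiting error is $\theta/(1-\theta)$ times the heterogeneity of the costs. The upper bound is not asymptotic, and it holds under the Polyak--{\L}ojasiewicz (PL) inequality. Above the threshold, the agents can remain arbitrarily far from $x_*$ even though every $\nabla f_i$ vanishes at $x_*$. The answer to Question 2 is no: for every condition number, hitting times can replace the inverse spectral gap. Table \ref{tab} compares the results.

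\begin{table}[ht]
\centering\small
\begin{tabular}{|c|c|c|c|}
\hline
&Local costs&Stepsize&Sharpness\\ \hline
\cite{CK} (DGD)&smooth&$O((1-\sigma)\beta/L^2)$&two agents\\ \hline
\cite{CKY}&smooth&$O\big(\frac{1-\sigma}{\sigma}\beta/L^2\big)$&--\\ \hline
\cite{CCK}&SC or convex quadratic&$c(W)/L$&order in $L$\\ \hline
Theorems \ref{thmA}, \ref{thmB}&smooth&$(1-o(1))\beta/\Gamma$&exact constant\\ \hline
Theorems \ref{thmC}, \ref{thmD}&smooth&$\beta/(320\bar L^2H)$&order in $\beta,\bar L,H$\\ \hline
\end{tabular}
\vspace{0.1cm}
\caption{Constant stepsizes for a strongly convex (SC) total cost. The sharpness results in the last two rows hold graph by graph.}\label{tab}
\end{table}

The convergence proofs use two Lyapunov functions.
\begin{itemize}
\item The first evaluates $f$ at a weighted average of the states, with weights chosen by a minimax argument. It measures the disagreement of the increments of the states, not that of the states themselves.
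\item The second assigns a different convex function to each agent, so that a communication step is handled by Jensen's inequality alone.
\end{itemize}
Several ingredients are borrowed. We view \eqref{GP} as a perturbation of an autonomous map, as in \cite{CCK}. For symmetric $W$, our Green matrix is a multiple of the matrix in the expansion of \cite{VMD}. Correcting a Lyapunov function by a Poisson equation is classical in stochastic approximation \cite{BMP}, and we make the corrected function convex by the regularization of Lasry and Lions \cite{LL}. Hitting times appear in the analysis of single-token methods \cite{E}, and time averages of nonreversible chains are known to converge faster than the mixing time suggests \cite{Ch}.

Section \ref{sec2} introduces the network constants, and Section \ref{sec3} states the main results. Sections \ref{sec4} and \ref{sec5} develop the first Lyapunov function and Section \ref{sec6} the second. Section \ref{sec7} constructs the extremal costs, and Section \ref{sec8} works out two networks. The appendix explains informally where $\Gamma$ comes from.

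\section{The Green matrix and related basic results}\label{sec2}

We assume throughout that $W$ is nonnegative, column stochastic and irreducible, and that its diagonal is positive. This includes the usual weights, where each agent splits its mass equally among itself and its out-neighbors. Let $\pi$ be the positive probability vector with $W\pi=\pi$, and put
\[
\Pi=\diag(\pi),\qquad P=\Pi^{-1}W\Pi .
\]
Then $P$ is row stochastic, $\pi^\top P=\pi^\top$, and $W^s\to\pi1_n^\top$ geometrically \cite{Se}. Matrices act on families $u=(u_1,\dots,u_n)$ of vectors by $(Pu)_i=\sum_jP_{ij}u_j$. We write
\[
\|u\|_\infty=\max_i\|u_i\|,\qquad \|u\|_{2,\pi}^2=\sum_i\pi_i\|u_i\|^2,\qquad \osc(u)=\max_{i,j}\|u_i-u_j\|.
\]
The norm $\sigma<1$ of $P-1_n\pi^\top$ with respect to $\|\cdot\|_{2,\pi}$ is the constant $\sigma_W$ of \cite{CKY}.

Given smoothness constants $L_1,\dots,L_n>0$, we set
\[
\ell_i=\frac{L_i}{n},\qquad \bar L=\sum_i\ell_i,\qquad \hat L=\max_i\frac{\ell_i}{\pi_i}\ge\bar L,\qquad L=\max_iL_i .
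\]
The \emph{Green matrix} of the network is
\[
G=\sum_{s\ge1}\big(\Pi^{-1}W^s-1_n1_n^\top\big)=\sum_{s\ge1}(P^s-1_n\pi^\top)\Pi^{-1}.
\]
Call a family $h$ of vectors in a Euclidean space \emph{admissible} if $\sum_ih_i=0$ and $\|h_i\|\le\ell_i$ for all $i$. Our main constant is
\begin{equation}\label{Gamma}
\Gamma=\max\Big\{\sum_{i,j}G_{ij}\langle k_i,h_j\rangle:\ h,k\text{ admissible}\Big\}.
\end{equation}
This is a semidefinite program in the Gram matrix of $(h,k)$, and the maximum is attained in $\R^{2n}$. We also use
\[
\cT=\hat L+\max\Big\{\max_i\sum_j|G_{ij}|\ell_j,\ \max_j\sum_i\ell_i|G_{ij}|\Big\}.
\]
Consider the random walk that moves from $j$ to $i$ with probability $W_{ij}$. Let $M_{ji}$ be the expectation of the first time $t\ge1$ at which the walk started at $j$ is at $i$. The \emph{maximal hitting time} is $H=\max_{i,j}M_{ji}$. Since $M_{ii}=1/\pi_i$, we have $H\ge\max_i1/\pi_i\ge n$. Part (b) of the next lemma is classical \cite{KS}.

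\begin{lem}\label{lemG}
\textup{(a)} $G\pi=0$, $\pi^\top G=0$, and $G-PG=G-GW=\Pi^{-1}W-1_n1_n^\top$.

\textup{(b)} $G_{ij}=\sum_k\pi_kM_{ki}-M_{ji}$. In particular, $|G_{ij}|\le H$ and $\cT\le2\bar LH$.

\textup{(c)} $\Gamma\le\frac{\sigma}{1-\sigma}\sum_i\ell_i^2/\pi_i$, and $\Gamma>0$ unless $W=\pi1_n^\top$.
\end{lem}
\begin{proof}
Part (a) follows from the series. Conditioning on the first step of the walk gives $M_{ji}-\sum_kW_{kj}M_{ki}=1-W_{ij}/\pi_i$. By (a), the function $j\mapsto G_{ij}+M_{ji}$ is therefore harmonic for the walk, hence constant. The constant is found from $G\pi=0$, and (b) follows.

The sum in \eqref{Gamma} is at most $\|\Pi^{-1}k\|_{2,\pi}\sum_{s\ge1}\sigma^s\|\Pi^{-1}h\|_{2,\pi}$, which gives the bound in (c). If $\Gamma=0$, testing with small multiples of $e_i-\pi$ and $\pm(e_j-\pi)$ shows that $G=0$. Then $W=\pi1_n^\top$ by (a).
\end{proof}

By part (a), we have
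\begin{equation}\label{stat}
Gh=P(Gh+\Pi^{-1}h)\qquad\text{whenever }\textstyle\sum_ih_i=0 .
\end{equation}
Next, let $\rho_s=\frac12\max_{i,k}\sum_j|(P^s)_{ij}-(P^s)_{kj}|$ be the Dobrushin coefficient of $P^s$, and define the mixing time $\tau=\sum_{s\ge0}\rho_s\in[1,\infty)$. We use the standard inequalities $\rho_{s+t}\le\rho_s\rho_t$ and $\osc(P^su)\le\rho_s\osc(u)$ from \cite{Se}. The second extends to vector-valued $u$ by taking inner products with unit vectors.

\begin{lem}\label{lemy}
We have $\rho_t\le\tau(1-1/\tau)^t$. Moreover, for some $C$ depending only on $W$,
\[
\varepsilon_t:=\max_i\Big|\frac{n\pi_i}{y_i(t)}-1\Big|\le C(1-1/\tau)^t\qquad(t\ge1).
\]
\end{lem}
\begin{proof}
The tails $S_t=\sum_{s\ge t}\rho_s$ satisfy $S_t\le\tau\rho_t$, so $S_{t+1}\le(1-1/\tau)S_t$. This proves the first claim. The vector $\Pi^{-1}y(t)/n=P^t\Pi^{-1}1_n/n$ is positive, has $\pi$-mean $1$, and has oscillation $O(\rho_t)$. This proves the second.
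\end{proof}

In all proofs we take $x_*=0$. This amounts to replacing $f_i,x_i,w_i$ by $f_i(\cdot+x_*)$, $x_i-y_ix_*$, $w_i-y_ix_*$. Put $g_i=\nabla f_i/n$, $g(u)=(g_i(u_i))_i$ and $u_i(t)=w_i(t)/(n\pi_i)$. For $t\ge1$ the algorithm becomes
\begin{equation}\label{ueq}
u(t+1)=P\big(u(t)-\alpha\Pi^{-1}g(z(t))\big),\qquad z_i(t)=\frac{n\pi_i}{y_i(t)}u_i(t).
\end{equation}
Its autonomous limit is the map $T(u)=P(u-\alpha\Pi^{-1}g(u))$.

\section{Main convergence results}\label{sec3}

We use the hypotheses of \cite{CKY}.
\begin{itemize}
\item (F1) Each $\nabla f_i$ is $L_i$-Lipschitz.
\item (F2) The cost $f$ in \eqref{goal} is $\beta$-strongly convex.
\end{itemize}
Each of our two upper bounds needs only one of the following consequences of (F2). Neither implies that $f$ is convex.
\begin{itemize}
\item (F2a) $\frac\beta2\|x-x_*\|^2\le f(x)-f(x_*)\le\frac1{2\beta}\|\nabla f(x)\|^2$ for all $x$.
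\item (F2b) $\langle\nabla f(x),x-x_*\rangle\ge\beta\|x-x_*\|^2$ for all $x$.
\end{itemize}
These are the PL inequality with quadratic growth, and the restricted secant inequality; see \cite{KNS}. Together with (F1), each implies $\beta\le\bar L$. The heterogeneity of the costs is measured by
\[
\zeta=\max_i\|\nabla f_i(x_*)\|/L_i .
\]

\begin{thm}\label{thmA}
Assume (F1) and (F2a), and suppose that
\[
\vartheta:=\alpha\Big(\frac\Gamma\beta+100\,\tau\hat L\Big)<1 .
\]
Then there is a constant $C$, independent of $t$ and $\alpha$, such that for all $t\ge1$,
\[
\max_i\|z_i(t)-x_*\|\le\frac{C}{1-\vartheta}\big(1-(1-\vartheta)\alpha\beta\big)^t+\frac{\vartheta}{1-\vartheta}\,\zeta .
\]
\end{thm}

To state the converse, fix $W$, $L_1,\dots,L_n$ and $\beta$, and define the worst-case limiting error
\[
\cE(\alpha)=\sup\ \limsup_{t\to\infty}\ \max_i\|z_i(t)-x_*\| .
\]
The supremum runs over all dimensions $d$, all initial data, and all costs satisfying (F1), (F2) and $\zeta\le1$. The \emph{critical stepsize} is
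\[
\alpha_c=\inf\{\alpha>0:\ \cE(\alpha)=\infty\}.
\]
Thus, below $\alpha_c$ the iterates approach a neighborhood of $x_*$ whose radius does not depend on the initial data. Theorem \ref{thmA} shows that $1/\alpha_c\le\Gamma/\beta+100\tau\hat L$.

\begin{thm}\label{thmB}
Fix any $W\ne\pi1_n^\top$ and any $L_1,\dots,L_n>0$. Then
\[
\lim_{\beta\to0}\frac{\alpha_c}{\beta}=\frac1\Gamma,\qquad\text{and}\qquad
\lim_{\beta\to0}\cE\Big(\frac{\theta\beta}{\Gamma}\Big)=\frac{\theta}{1-\theta}\quad\text{for }0<\theta<1 .
\]
If $\theta>1$, then $\cE(\theta\beta/\Gamma)=\infty$ for all sufficiently small $\beta$.
\end{thm}

On a slowly mixing graph, the term $\tau\hat L$ in Theorem \ref{thmA} may dominate unless $\beta$ is very small. The stepsize in the next theorem involves neither $\tau$ nor $\sigma$.

\begin{thm}\label{thmC}
Assume (F1) and (F2b), and let $\alpha\le\beta/(160\bar L\cT)$. This holds in particular if $\alpha\le\beta/(320\bar L^2H)$. Take $t_0\ge1$ such that $\varepsilon_t\le\beta/(16\bar L)$ for $t\ge t_0$. Then $E_t=(\sum_i\pi_i\|z_i(t)-x_*\|^2)^{1/2}$ satisfies
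\[
E_t\le2\Big(1-\frac{\alpha\beta}2\Big)^{(t-t_0)/2}E_{t_0}+\frac{20\,\alpha\bar L\cT}{\beta}\,\zeta\qquad(t\ge t_0).
\]
If $W$ is doubly stochastic, one may take $t_0=1$.
\end{thm}

No stepsize rule based on $W$, $\bar L$ and $\beta$ can do essentially better, in the following sense.

\begin{thm}\label{thmD}
Let $\omega=\min_iW_{ii}$, and suppose that $n\ge2/\omega$ and $\bar L\ge3072\beta/\omega$. Let $\bar\alpha_c$ be the infimum of $\alpha_c$ over all $L_1,\dots,L_n>0$ with mean $\bar L$. Then
\[
\frac1{320}\,\frac{\beta}{\bar L^2H}\le\bar\alpha_c\le\frac{1536}{\omega}\,\frac{\beta}{\bar L^2H}.
\]
\end{thm}

For the usual weights, $1/\omega$ is the largest out-degree. We have not optimized the numerical constants. In Theorems \ref{thmB} and \ref{thmD}, the failure we exhibit is a trajectory that stays arbitrarily far from $x_*$ although $\zeta=0$. We do not claim that it is unbounded.

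\begin{rem}[Comparison with \cite{CKY}]\label{remCKY}
Let $\delta=\sup_{i,t}1/y_i(t)$ and $S=\frac1n(\sum_i1/\pi_i)^{1/2}$, so that $1\le S^2\le\delta$ and $\hat L\le L\delta$. The stepsize condition of \cite{CKY} requires $\alpha\le2/(L+\beta)$ and implies $\alpha<\alpha_0$, where
\[
\frac1{\alpha_0}=\frac{\sigma}{1-\sigma}\Big(L\delta+\frac{4L^2\delta}{\beta}\big(S+\delta\sqrt{S^2-1}\big)\Big).
\]
By Lemma \ref{lemG}(c), the threshold $\beta/\Gamma$ is at least $4(S+\delta\sqrt{S^2-1})\,\alpha_0$. The gain is therefore at least $4$ on every graph. Section \ref{sec8} shows that it can be of order $n$ on balanced graphs and exponential in $n$ on unbalanced ones. The radius in \cite{CKY} also depends on a bound for the whole trajectory, whereas ours is independent of the initial data and vanishes when $\zeta=0$.
\end{rem}

\begin{rem}
For well-conditioned problems on rapidly mixing graphs, our numerical constants may outweigh this gain. There the two-sequence argument of \cite{CKY} can be tightened directly. Assume (F1), (F2) and $\alpha\le2/(\bar L+\beta)$, so that a gradient step on $f$ contracts by the factor $1-\alpha\beta$. The quantities $A=\|\pi^\top u\|$ and $B=\|u-1_n\pi^\top u\|_{2,\pi}$ then change under $T$ according to
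\[
A^+\le(1-\alpha\beta)A+\alpha LSB,\qquad B^+\le\sigma(1+\alpha\hat L)B+\alpha\sigma LS(A+\zeta).
\]
The matrix of this system has spectral radius less than $1$ if $\frac{\alpha\sigma}{1-\sigma}(\hat L+L^2S^2/\beta)<1$. Lemma \ref{lemy} then gives linear convergence to an $O(\alpha\zeta)$-neighborhood. This range contains that of \cite{CKY} for all values of the parameters.
\end{rem}

\section{Weighted consensus estimates}\label{sec4}

To obtain the exact constant, we measure consensus around a specially chosen average.

\begin{lem}\label{lemnu}
There is a probability vector $\nu$ such that every admissible $h$ satisfies
\[
\sum_i\ell_i\|(Gh)_i-\nu^\top Gh\|\le\Gamma .
\]
\end{lem}
\begin{proof}
Fix an admissible $h$. The function $c\mapsto\sum_i\ell_i\|(Gh)_i-c\|$ has a minimizer $c$ in the convex hull of the points $(Gh)_i$. The optimality condition gives vectors $k_i$ with $\sum_ik_i=0$, $\|k_i\|\le\ell_i$ and $\langle k_i,(Gh)_i-c\rangle=\ell_i\|(Gh)_i-c\|$. So the minimum equals $\sum_i\langle k_i,(Gh)_i\rangle\le\Gamma$. This proves the inequality with $\nu$ depending on $h$.

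The Gram matrices $X$ of admissible families form the compact convex set defined by $X\succeq0$, $X1_n=0$ and $X_{ii}\le\ell_i^2$. In terms of $X$, the sum in the lemma is
\[
\sum_i\ell_i\big((e_i-\nu)^\top GXG^\top(e_i-\nu)\big)^{1/2}.
\]
It is continuous, convex in $\nu$ and concave in $X$. By the minimax theorem \cite{Si}, we may interchange $\max_X$ and $\min_\nu$.
\end{proof}

In this section and the next, we work under the hypotheses of Theorem \ref{thmA} and put $\lambda=2\alpha\tau\hat L$. Then
\begin{equation}\label{lam}
\vartheta=\alpha\Gamma/\beta+50\lambda,\qquad\lambda<1/50,\qquad \alpha\tau\beta\le\alpha\tau\bar L\le\lambda/2 .
\end{equation}
If $\|h_j\|\le\ell_jR$ for all $j$, then $\osc(\Pi^{-1}h)\le2\hat LR$, and so
\begin{equation}\label{oscG}
\alpha\osc(Gh)\le\lambda R .
\end{equation}
Since $\sum_ik_i=0$ in \eqref{Gamma}, it follows that $\alpha\Gamma\le\lambda\bar L$.

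To any state $u$ we attach its increment $\Delta=T(u)-u$ and the quantities
\[
p=\nu^\top u,\qquad v=-\frac{\nu^\top\Delta}{\alpha},\qquad A=\frac{\alpha\Gamma}{1-\lambda}(\zeta+\|p\|),
\]
\[
o_s=\frac{\osc(P^s\Delta)}{\alpha},\qquad D=o_0,\qquad Q=\sum_{s\ge0}o_s^2 .
\]
A superscript $+$ marks the same quantity evaluated at $T(u)$, so that $p^+=p-\alpha v$. Note that $o_{s+k}\le\rho_ko_s$ and $Q\le\tau D^2$. The next proposition shows that $p$ performs an inexact gradient descent on $f$.

\begin{prop}\label{propcons}
For every state $u$ we have
\begin{align}
(1-\lambda)(\zeta+\|u\|_\infty)&\le\zeta+\|p\|+\alpha\textstyle\sum_so_s,\label{c1}\\
\|v-\nabla f(p)\|&\le A+2\lambda\|v\|+1.06D,\label{c2}\\
Q^+&\le Q-\tfrac12D^2+4\lambda^2\|v\|^2.\label{c3}
\end{align}
\end{prop}
\begin{proof}
Apply $\sum_{s\ge0}(P^s-1_n\pi^\top)$ to the identity $\Delta=(P-I)u-\alpha P\Pi^{-1}g(u)$. This gives
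\begin{equation}\label{decomp}
u=1_n\pi^\top u-\alpha Gg(u)-e,\qquad e=\sum_{s\ge0}(P^s-1_n\pi^\top)\Delta,
\end{equation}
and $\osc(e)\le\alpha\sum_so_s\le\alpha\tau D$. Put $R=\zeta+\|u\|_\infty$, so that $\|g_j(u_j)\|\le\ell_jR$. By \eqref{oscG},
\[
R\le\zeta+\|p\|+\osc(u)\le\zeta+\|p\|+\lambda R+\osc(e),
\]
which proves \eqref{c1}.

Let $\bar g=\sum_jg_j(u_j)$. Since $\pi^\top\Delta=-\alpha\bar g$, we have $\|v-\bar g\|\le D$. Write $g_j(u_j)=h_j+\ell_j\bar g/\bar L$. Then $\sum_jh_j=0$ and $\|h_j\|\le\ell_j(R+\|\bar g\|/\bar L)$. Insert this splitting in \eqref{decomp}, and use Lemma \ref{lemnu} for $h$ and \eqref{oscG} for the other part. We obtain
\begin{align*}
\|\bar g-\nabla f(p)\|\le\sum_i\ell_i\|u_i-p\|
&\le\alpha\Gamma\Big(R+\frac{\|\bar g\|}{\bar L}\Big)+\lambda\|\bar g\|+\bar L\alpha\tau D\\
&\le\alpha\Gamma R+2\lambda\|\bar g\|+\frac\lambda2D .
\end{align*}
By \eqref{c1}, $\alpha\Gamma R\le A+\frac{\lambda^2}{2(1-\lambda)}D$. Also $\|\bar g\|\le\|v\|+D$. Hence \eqref{c2} follows from $1+\frac52\lambda+\frac{\lambda^2}{2(1-\lambda)}\le1.06$.

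Finally, $\Delta^+=P(\Delta-b)$ with $b=\alpha\Pi^{-1}(g(T(u))-g(u))$. Since $\|\Delta\|_\infty\le\alpha(\|v\|+D)$, we have $\osc(b)\le\alpha B$ with $B=\frac\lambda\tau(\|v\|+D)$. Therefore
\[
Q^+\le\sum_{s\ge1}(o_s+\rho_sB)^2\le Q-D^2+\tau(2DB+B^2).
\]
The right side is at most $Q-0.95D^2+2.1\lambda\|v\|D+\lambda^2\|v\|^2$. The inequality $2.1\lambda\|v\|D\le0.45D^2+2.45\lambda^2\|v\|^2$ now gives \eqref{c3}.
\end{proof}

\section{Estimates on the distance to the optimizer}\label{sec5}

We combine the preceding estimates into one contraction inequality. Put
\[
\theta_0=\frac{\alpha\Gamma}{\beta(1-\lambda)},\qquad\theta_1=\frac{\theta_0}{1-32\lambda},\qquad r=\frac{\theta_1\zeta}{1-\theta_1}.
\]
By \eqref{lam}, $\theta_0<1$ and $\theta_0\le\alpha\Gamma/\beta+\lambda$. Thus
\begin{equation}\label{theta}
(1-32\lambda)(1-\theta_1)=1-32\lambda-\theta_0\ge1-\vartheta>0 .
\end{equation}
Define
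\[
N=\Big(\frac2\beta\big(f(p)-f(0)\big)+\frac{\alpha}{\beta\lambda}Q\Big)^{1/2},\qquad X=\max\{N-r,0\}.
\]

\begin{prop}\label{propX}
For every state $u$ we have
\[
X^+\le\big(1-(1-\vartheta)\alpha\beta\big)X\qquad\text{and}\qquad\|u\|_\infty\le\frac{\vartheta\zeta}{1-\vartheta}+2X .
\]
\end{prop}
\begin{proof}
Let $\gamma=\|\nabla f(p)\|$. Since $f$ is $\bar L$-smooth and $\alpha\bar L\le\lambda/2$,
\[
f(p^+)\le f(p)-\alpha\gamma^2+\alpha\gamma\|v-\nabla f(p)\|+\frac{\alpha\lambda}{4}\|v\|^2 .
\]
We use \eqref{c2} and \eqref{c3}, together with $2\gamma\|v\|\le\gamma^2+\|v\|^2$ and $1.06\gamma D\le\frac94\lambda\gamma^2+\frac{D^2}{8\lambda}$. This yields
\[
\frac{\beta}{2\alpha}\big((N^+)^2-N^2\big)\le-\gamma^2+\gamma A+\frac{13}4\lambda(\gamma^2+\|v\|^2)-\frac{D^2}{8\lambda}.
\]
By \eqref{c2}, $0.96\|v\|\le\gamma+A+1.06D$, and so $\|v\|^2\le\frac43(\gamma+A)^2+8D^2$ by the Cauchy--Schwarz inequality. Consequently,
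\[
\frac{\beta}{2\alpha}\big((N^+)^2-N^2\big)\le-\gamma^2-D^2+\gamma A+8\lambda(\gamma+A)^2 .
\]
Let $\xi=(\gamma^2+D^2)^{1/2}/\beta$. By (F2a) and $\alpha\beta Q/\lambda\le D^2/2$, we have $\|p\|\le N\le\xi$. With $a=\theta_0(\zeta+\xi)$ we therefore have $\gamma\le\beta\xi$, $A\le\beta a$, and
\begin{equation}\label{Nstep}
(N^+)^2\le N^2-2\alpha\beta\big[\xi^2-\xi a-8\lambda(\xi+a)^2\big].
\end{equation}

Suppose first that $\xi\ge r$. Then $a\le\xi$, and by \eqref{theta} the bracket is at least
\[
\xi\big((1-32\lambda)\xi-a\big)=(1-32\lambda)(1-\theta_1)\,\xi(\xi-r)\ge(1-\vartheta)NX .
\]
Hence $N^+\le N-(1-\vartheta)\alpha\beta X$, which gives the first claim. Suppose next that $\xi<r$. Replace $N^2$ by $\xi^2$ on the right side of \eqref{Nstep}. The resulting function of $\xi$ is increasing, because $2\alpha\beta\le1$. Its value at $\xi=r$ is at most $r^2$, by the computation just made. Thus $X^+=0$.

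For the second claim, note that $(\sum_so_s)^2\le2\sum_so_s\sum_{k\ge s}o_k\le2\tau Q$. So $\alpha\sum_so_s\le(2\alpha\tau\beta\lambda)^{1/2}N\le\lambda N$. Now \eqref{c1} and \eqref{theta} give
\[
\zeta+\|u\|_\infty\le\frac{1+\lambda}{1-\lambda}\Big(\frac{\zeta}{1-\theta_1}+X\Big)\le\frac{\zeta}{1-\vartheta}+2X .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
Here $C$ denotes constants independent of $t$ and $\alpha$. Let $X_t$ be the value of $X$ at $u(t)$, and let $\varrho=1-(1-\vartheta)\alpha\beta\ge1-\frac1{100\tau}$.

Set $t_1=1+\lceil\tau\log(1/\lambda)\rceil$. Then $\alpha t_1\le C$ and $\varrho^{-t_1}\le C$. By \eqref{ueq}, $\|u(t+1)\|_\infty\le(1+C\alpha)\|u(t)\|_\infty+C\alpha$. So $u(t)$ and $z(t)$ are bounded by $C$ for $t\le t_1$, which proves the theorem for these $t$. Iterating \eqref{ueq} and using Lemma \ref{lemy}, we also get $\osc(u(t_1))\le C\rho_{t_1-1}+C\alpha\tau\le C\alpha$. Hence $D\le C$ at $u(t_1)$, and $X_{t_1}\le C$.

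The function $(f-f(0))^{1/2}$ is Lipschitz, since $\|\nabla f\|^2\le2\bar L(f-f(0))$. Moreover, $\alpha Q^{1/2}$ is a fixed seminorm of $T(u)-u$, and $\alpha/\lambda$ does not depend on $\alpha$. Thus $X$ is a $(C/\alpha)$-Lipschitz function of $u$. Since $\|u(t+1)-T(u(t))\|_\infty\le\alpha\hat L\varepsilon_t\|u(t)\|_\infty$, Proposition \ref{propX} gives
\[
X_{t+1}\le(\varrho+C\varepsilon_t)X_t+\frac{C\varepsilon_t}{1-\vartheta}.
\]
By Lemma \ref{lemy}, $\sum_t\varepsilon_t\varrho^{-t}\le C$. Therefore $X_t\le C\varrho^t/(1-\vartheta)$ for $t\ge t_1$. The theorem follows from the second claim of Proposition \ref{propX} and $\|z(t)\|_\infty\le(1+\varepsilon_t)\|u(t)\|_\infty$.
\end{proof}

\section{Convergence estimates without the spectral gap}\label{sec6}

For Theorem \ref{thmC} we correct $\|x\|^2$, agent by agent, by combinations of the functions $\langle g_i(x)-g_i(0),x\rangle$. These are only locally Lipschitz, so they must be regularized if convexity is to survive. The construction of \cite{LL} does this with constants independent of $d$.

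\begin{lem}\label{lemLL}
Let $b:\R^d\to\R^d$ be $\ell$-Lipschitz with $b(0)=0$. Let $q(x)=\langle b(x),x\rangle$ and $0<\epsilon\le\frac14$. There is a function $r:\R^d\to\R$ such that, for all $x$ and $v$,
\begin{enumerate}
\item[(a)] $q(x)-2\epsilon\ell\|x\|^2\le r(x)\le q(x)-\epsilon\ell\|x\|^2$;
\item[(b)] both functions $\frac{5\ell}\epsilon\|x\|^2\pm r(x)$ are convex;
\item[(c)] $|r(x+v)-r(x)|\le9\ell\|x\|\|v\|+\frac{5\ell}{\epsilon}\|v\|^2$.
\end{enumerate}
\end{lem}
\begin{proof}
We have $|q(x+v)-q(x)|\le\ell(2\|x\|\|v\|+\|v\|^2)$. Put $K=\ell/\epsilon$ and
\[
q^-(x)=\inf_y\{q(y)+2K\|x-y\|^2\},\qquad\tilde q(x)=\sup_y\{q^-(y)-4K\|x-y\|^2\}.
\]
Since $2K-\ell\ge K$, we have $q^-(x)\ge q(x)-\epsilon\ell\|x\|^2$. Also $q^-\le\tilde q\le q$, the last inequality because $q^-(y)\le q(x)+2K\|x-y\|^2$.

The function $\tilde q(x)+4K\|x\|^2$ is a supremum of affine functions, so it is convex. Similarly, $q^-(y)-2K\|y\|^2$ is concave. Thus
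\[
\tilde q(x)-4K\|x\|^2=\sup_y\big\{q^-(y)-2K\|y\|^2-2K\|y-2x\|^2\big\}
\]
is a partial supremum of a jointly concave function, so it is concave. It follows that $\tilde q$ is differentiable and
\[
|\tilde q(x+v)-\tilde q(x)-\langle\nabla\tilde q(x),v\rangle|\le4K\|v\|^2 .
\]
For $\|v\|=\epsilon\|x\|$ this gives
\[
\langle\nabla\tilde q(x),v\rangle\le q(x+v)-q(x)+5\epsilon\ell\|x\|^2\le8\epsilon\ell\|x\|^2 .
\]
So $\|\nabla\tilde q(x)\|\le8\ell\|x\|$. This also holds at $x=0$, since $\tilde q(x)=O(\|x\|^2)$. The function $r(x)=\tilde q(x)-\epsilon\ell\|x\|^2$ now satisfies (a), (b) and (c).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmC}]
Put $\kappa=\bar L/\beta$, $\epsilon=1/(4\kappa)$ and $\eta=\alpha\cT\zeta$. The stepsize condition reads $\alpha\cT\le\epsilon/40$, and $\varepsilon_t\le\epsilon/4$ for $t\ge t_0$.

\emph{Step 1: removing the heterogeneity.} Let $u^0=-\alpha Gg(0)$, so that $\|u^0\|_\infty\le\eta$, and let $\tilde u(t)=u(t)-u^0$. By \eqref{stat} and \eqref{ueq},
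\begin{equation}\label{shift}
\tilde u(t+1)=P(\tilde u(t)+v(t)),\qquad v_j(t)=-\frac{\alpha}{\pi_j}\big(g_j(z_j(t))-g_j(0)\big).
\end{equation}
For $t\ge t_0$ we also have
\begin{equation}\label{zu}
\|z_j(t)-\tilde u_j(t)\|\le\frac\epsilon4\|\tilde u_j(t)\|+2\eta .
\end{equation}

\emph{Step 2: the convex functions.} Let $r_i$ be given by Lemma \ref{lemLL} for $q_i(x)=\langle g_i(x)-g_i(0),x\rangle$. By (F2b) and (a), $\sum_ir_i(x)\ge\frac\beta2\|x\|^2$ and $|r_i(x)|\le\frac32\ell_i\|x\|^2$. Put $Z=G+\Pi^{-1}-1_n1_n^\top$ and
\[
\Phi_j(x)=\|x\|^2-2\alpha\sum_iZ_{ij}r_i(x),\qquad\Psi_j(x)=\|x\|^2-2\alpha\sum_iG_{ij}r_i(x).
\]
Lemma \ref{lemG}(a) gives $ZW=G$. Hence
\begin{equation}\label{poisson}
\sum_kW_{kj}\Phi_k=\Psi_j=\Phi_j+\frac{2\alpha}{\pi_j}r_j-2\alpha\sum_ir_i .
\end{equation}
Since $2\alpha\sum_i\ell_i|Z_{ij}|\le4\alpha\cT\le\epsilon/10$, each $\Phi_j$ is convex by (b), and
\begin{equation}\label{equiv}
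0.96\|x\|^2\le\Phi_j(x)\le1.04\|x\|^2 .
\end{equation}
Let $V_t=\sum_j\pi_j\Phi_j(\tilde u_j(t))$. By \eqref{shift}, Jensen's inequality and $\pi_kP_{kj}=W_{kj}\pi_j$,
\begin{equation}\label{jensen}
V_{t+1}\le\sum_j\pi_j\Psi_j\big(\tilde u_j(t)+v_j(t)\big).
\end{equation}

\emph{Step 3: the gradient step.} Fix $j$ and $t\ge t_0$. Write $x=\tilde u_j(t)$, $v=v_j(t)$ and $a=\alpha\ell_j/\pi_j\le\epsilon/40$, and let $b$ be the right side of \eqref{zu}. Then
\[
\|v\|\le a(\|x\|+b),\qquad\langle x,v\rangle\le-\frac\alpha{\pi_j}q_j(x)+ab\|x\| .
\]
By (c) and $2\alpha\sum_i\ell_i|G_{ij}|\le\epsilon/20$,
\begin{align*}
\Psi_j(x+v)-\Psi_j(x)&\le2\langle x,v\rangle+\tfrac{9\epsilon}{20}\|x\|\|v\|+\tfrac54\|v\|^2\\
&\le-\frac{2\alpha}{\pi_j}q_j(x)+a\big(2b\|x\|+\epsilon\|x\|^2+\epsilon b^2\big)\\
&\le-\frac{2\alpha}{\pi_j}q_j(x)+a\Big(2\epsilon\|x\|^2+\frac{24\eta^2}\epsilon\Big).
\end{align*}
The last line uses $2b\|x\|\le\frac\epsilon2\|x\|^2+\frac2\epsilon b^2$ and $b^2\le\frac{\epsilon^2}8\|x\|^2+8\eta^2$. By (a), it is at most $-2\alpha r_j(x)/\pi_j+24a\eta^2/\epsilon$. The term $r_j$ now cancels against the one in \eqref{poisson}, and we obtain
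\[
\Psi_j(x+v)\le\Phi_j(x)-\alpha\beta\|x\|^2+24a\eta^2/\epsilon .
\]

\emph{Step 4: conclusion.} Inserting this in \eqref{jensen} gives
\[
V_{t+1}\le(1-\alpha\beta/2)V_t+96\alpha\beta\kappa^2\eta^2 .
\]
So $V_t\le(1-\alpha\beta/2)^{t-t_0}V_{t_0}+192\kappa^2\eta^2$, and by \eqref{equiv},
\[
\|\tilde u(t)\|_{2,\pi}\le1.05\,(1-\alpha\beta/2)^{(t-t_0)/2}\|\tilde u(t_0)\|_{2,\pi}+14.2\,\kappa\eta .
\]
By \eqref{zu}, $E_t\le\frac{17}{16}\|\tilde u(t)\|_{2,\pi}+2\eta$ and $\|\tilde u(t_0)\|_{2,\pi}\le\frac{16}{15}(E_{t_0}+2\eta)$. Since $\kappa\ge1$, these three inequalities give the stated bound. The sufficient condition in terms of $H$ comes from Lemma \ref{lemG}(b), and $\varepsilon_t=0$ when $W$ is doubly stochastic.
\end{proof}

\section{Sharpness of the stepsize}\label{sec7}

Replacing $f_i$ by $R^2f_i(\cdot/R)$ and $x(0)$ by $Rx(0)$ preserves (F1) and (F2), and multiplies both the trajectory and $\zeta$ by $R$. In particular, $\cE(\alpha)=\infty$ as soon as one instance with $\zeta=0$ has a trajectory that does not converge to $x_*$.

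\begin{prop}\label{proptrap}
Fix $W\ne\pi1_n^\top$ and $L_1,\dots,L_n$. Let $\theta>0$ and $\zeta_0\ge0$ satisfy $\theta(1+\zeta_0)>1$, and let $\eta>0$. For all sufficiently small $\beta$ there are costs on $\R^{2n+1}$ satisfying (F1), (F2), $x_*=0$ and $\zeta\le\zeta_0$, and a trajectory of \eqref{GP} with $\alpha=\theta\beta/\Gamma$, such that $\|z_i(t)\|\ge1-2\eta$ for all $i$ and $t\ge1$.
\end{prop}
\begin{proof}
\emph{Step 1: the costs.} Let $h,k$ be families in $\R^{2n}$ that attain \eqref{Gamma}. Choose $\epsilon>0$ so that $c=1/(1+5\epsilon)$ satisfies
\[
\gamma:=c^2(1+\zeta_0)\Gamma-\Gamma/\theta>0 .
\]
Write $x=(x_0,\xi)\in\R\times\R^{2n}$ and $e=(1,0)$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and let $\chi(x)=\chi_0(K^{-1}\log(2\|x-e\|))$. For a large fixed $K$ we have
\[
\|x-e\|\,\|\nabla\chi(x)\|+\|x-e\|^2\|\nabla^2\chi(x)\|\le\epsilon .
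\]
Moreover, $\chi=0$ near the origin, and $\chi=1$ on a ball of some radius $r_0>0$ around $e$. Define
\[
\psi_j(x)=(x_0+\zeta_0)\langle\xi,h_j\rangle+\chi(x)(x_0-1)\langle\xi,k_j-h_j\rangle .
\]
Then $\sum_j\psi_j=0$, $\nabla\psi_j(0)=(0,\zeta_0h_j)$ and $\nabla\psi_j(e)=(0,(1+\zeta_0)h_j)$.

For $b\in\R^{2n}$, let $J(b)$ be the symmetric map $(x_0,\xi)\mapsto(\langle b,\xi\rangle,x_0b)$, whose norm is $\|b\|$. The factor multiplying $\chi$ in $\psi_j$ is bounded by $\ell_j\|x-e\|^2$, and its gradient by $2\ell_j\|x-e\|$. So $\nabla^2\psi_j$ differs from $(1-\chi)J(h_j)+\chi J(k_j)$ by at most $4\epsilon\ell_j$. Thus $\|\nabla^2\psi_j\|\le(1+4\epsilon)\ell_j$ everywhere, and $\nabla^2\psi_j=J(k_j)$ for $\|x-e\|<r_0$.

With $\mu=\sqrt\alpha$, set
\[
f(x)=\frac\beta2\|x\|^2+\frac\mu2\big((x_0-1)_+^2+\|\xi\|^2\big),\qquad f_j=n\Big(c\psi_j+\frac{\ell_j}{\bar L}f\Big).
\]
The average of the $f_j$ is $f$. Hence (F2) holds with $x_*=0$, and $\zeta\le\zeta_0$. Condition (F1) holds once $\beta+\mu\le c\epsilon\bar L$.

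\emph{Step 2: the disagreement.} Start from $x_i(0)=e$ and let $\bar w(t)=\frac1n\sum_iw_i(t)$. Iterating \eqref{GP} gives
\begin{gather}
\bar w(t+1)=\bar w(t)-\alpha\sum_ig_i(z_i(t)),\label{mean}\\
z_i(t)-\bar w(t)=-\alpha\sum_{s=1}^{t-1}\sum_jK_{ij}(s,t)\,g_j(z_j(t-s)),\label{dis}
\end{gather}
where $K_{ij}(s,t)=n(W^s)_{ij}/y_i(t)-1$. These coefficients decay geometrically in $s$, uniformly in $t\ge s$. By dominated convergence, $\sum_{s=1}^{t-1}K_{ij}(s,t)\to G_{ij}$ as $t\to\infty$.

We may assume that $\eta$ is as small as we wish, and in particular that $2\eta<r_0$. Choose $t_2$ so that these sums are within $\eta$ of $G_{ij}$ for $t\ge t_2$. Then take $\beta$ small in terms of $\eta$ and $t_2$; in particular $\beta,\mu\le\eta$. The constants in $O(\cdot)$ below do not depend on $\eta$, $t_2$, $t$ or $\beta$. We show by induction that
\begin{equation}\label{box}
\bar w(t)\in\mathcal B:=\{|x_0-1|\le\eta,\ \|\xi\|\le\eta\},\qquad\|z_i(t)-e\|\le2\eta\quad\text{for all }i .
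\end{equation}
This is clear for $t=1$. Assume it up to time $t$. Then $g_j(z_j(s))=c(1+\zeta_0)(0,h_j)+O(\eta)$ for $s\le t$. By \eqref{dis}, $z_i(t+1)-\bar w(t+1)=O(\alpha)$, so it suffices to prove that $\bar w(t+1)\in\mathcal B$. If $t<t_2$, this follows from $\bar w(t+1)-e=O(\alpha t_2)$.

\emph{Step 3: the drift.} If $t\ge t_2$, then \eqref{dis} gives
\[
z_i(t)-\bar w(t)=-\alpha c(1+\zeta_0)\big(0,(Gh)_i\big)+O(\alpha\eta).
\]
Write $\bar w(t)=(1+a,\xi)$. Using $\sum_i\psi_i=0$ and $\beta=\alpha\Gamma/\theta$, we find
\begin{align*}
\sum_ig_i(z_i(t))&=\nabla f(\bar w(t))+c\sum_iJ(k_i)\big(z_i(t)-\bar w(t)\big)+O(\alpha(\beta+\mu))\\
&=\mu(a_+,\xi)+\beta e-\alpha c^2(1+\zeta_0)\Gamma e+O(\alpha\eta)\\
&=\mu(a_+,\xi)-\alpha\gamma e+O(\alpha\eta).
\end{align*}
For small $\eta$, the error term has norm at most $\alpha\gamma$. By \eqref{mean}, $\bar w(t+1)=(1+a',\xi')$ then satisfies
\[
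0\le a'-(a-\alpha\mu a_+)\le2\alpha^2\gamma,\qquad\|\xi'\|\le(1-\alpha\mu)\|\xi\|+\alpha^2\gamma .
\]
For small $\beta$ we have $\alpha\mu\le1$ and $2\alpha\gamma\le\mu\eta$, because $\mu=\sqrt\alpha$. Hence $|a'|\le\eta$ and $\|\xi'\|\le\eta$. This proves \eqref{box}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
For $\theta>1$, Proposition \ref{proptrap} with $\zeta_0=0$ gives $\cE(\theta\beta/\Gamma)=\infty$ for small $\beta$. Together with $1/\alpha_c\le\Gamma/\beta+100\tau\hat L$, this yields $\alpha_c/\beta\to1/\Gamma$.

Let $\theta<1$ and $\alpha=\theta\beta/\Gamma$. Then $\vartheta\to\theta$, so Theorem \ref{thmA} gives $\limsup_{\beta\to0}\cE(\alpha)\le\theta/(1-\theta)$. For any $\zeta_0>(1-\theta)/\theta$ and $\eta>0$, Proposition \ref{proptrap} and scaling give $\liminf_{\beta\to0}\cE(\alpha)\ge(1-2\eta)/\zeta_0$. Let $\eta\to0$ and $\zeta_0\to(1-\theta)/\theta$.
\end{proof}

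The next construction loses a constant factor, but it is explicit and one-dimensional.

\begin{prop}\label{prop1d}
Let $h,k\in\R^n$ be admissible scalar families with $\gamma=k^\top Gh>0$, and let $48\beta/\gamma\le\alpha\le1/\cT$. Suppose that a positive probability vector $\mu$ satisfies $\mu_j\le2\ell_j/\bar L$ and $\alpha\beta n\mu_j<y_j(t)$ for all $j$ and $t$. Then $\cE(\alpha)=\infty$.
\end{prop}
\begin{proof}
Put $b=2\cdot1_n-\frac\alpha4Gh$, so that $|b_j-2|\le\frac14$. On $[1,3]$ define
\[
\phi_j(x)=\frac{h_j}4+\frac{k_j}4(x-b_j)-\frac{\alpha\gamma}{16}\mu_j .
\]
Extend this by $\phi_j(x)=x\phi_j(1)$ for $x\le1$ and $\phi_j(x)=\phi_j(3)$ for $x\ge3$. Since $k^\top b=-\alpha\gamma/4$, we have $\sum_j\phi_j=0$. Let $g_j(x)=\phi_j(x)+\beta\mu_jx$ and $f_j(x)=n\int_0^xg_j$. Then $f(x)=\beta x^2/2$ and $\zeta=0$.

We have $48\beta\le\alpha\gamma\le\alpha\bar L\cT\le\bar L$. Thus $|\phi_j(1)|\le\frac{11}{16}\ell_j$ and $\beta\mu_j\le\frac1{24}\ell_j$. So $g_j$ is $\frac34\ell_j$-Lipschitz, and (F1) holds. Moreover,
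\[
g_j(b_j)=h_j/4+\mu_j(\beta b_j-\alpha\gamma/16)<h_j/4 .
\]
By \eqref{stat}, it follows that $T(b)>b$ in every coordinate. Since $\varepsilon_t\to0$ and $\alpha\hat L\le1$, there is $t_3$ such that for $t\ge t_3$ the update \eqref{ueq} preserves the coordinatewise order and maps $b$ above $b$. Hence $u(t_3)\ge b$ implies $u(t)\ge b$ for all $t\ge t_3$.

Take $x_i(0)=R$ for all $i$. The functions $\phi_j$ are bounded on $[0,\infty)$. By induction on $t$, the vector $w(t)/R$ therefore converges as $R\to\infty$ to the positive vector $w^\infty(t)$ given by
\[
w^\infty(1)=y(1),\qquad w^\infty(t+1)=W\diag\big(1-\alpha\beta n\mu_j/y_j(t)\big)\,w^\infty(t).
\]
So $u(t_3)\ge b$ for large $R$, and this trajectory does not converge to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmD}]
The lower bound is contained in Theorem \ref{thmC}. For the upper bound, choose $i,j$ with $M_{ji}=H$. Conditioning on the first step gives $M_{ii}\le1+(1-\omega)H$. Since $\omega H\ge\omega n\ge2$, Lemma \ref{lemG}(b) yields
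\[
G_{ii}-G_{ij}=H-M_{ii}\ge\omega H/2 .
\]
Take
\[
\ell=\frac{\bar L}4(2\pi+e_i+e_j),\qquad h=\frac{\bar L}4(e_i-e_j),\qquad k=\frac{\bar L}4(e_i-\pi),\qquad\mu=\pi .
\]
Then $h$ and $k$ are admissible, $\mu\le2\ell/\bar L$, and $k^\top Gh\ge\omega\bar L^2H/32$. The stepsize $\alpha=1536\beta/(\omega\bar L^2H)$ satisfies
\[
\frac{48\beta}{k^\top Gh}\le\alpha\le\frac1{2\bar LH}\le\frac1\cT .
\]
Finally, $\alpha\beta n\le\alpha\bar LH<1$ and $y(t)=W^t1_n\ge W^t\pi=\pi$. Proposition \ref{prop1d} gives $\cE(\alpha)=\infty$.
\end{proof}

\section{Examples}\label{sec8}

In both examples we use the usual weights, $n\ge3$, and $L_i=L$ for all $i$. Recall from Remark \ref{remCKY} that the stepsizes of \cite{CKY} lie below $\alpha_0$.

\subsection{The directed cycle}
Each agent keeps half of its mass and sends the other half to its successor. The stationary vector is uniform, and in this subsection $\pi$ denotes the number $3.14\ldots$. The matrix $W$ is circulant with eigenvalues $(1+e^{2\pi\mathrm im/n})/2$. So $\sigma=\cos(\pi/n)$ and $\alpha_0=O(\beta/(n^2L^2))$.

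The eigenvalues of $G$ are $0$ and $\mathrm in\cot(\pi m/n)$ for $1\le m<n$. The Cauchy--Schwarz inequality gives $\Gamma\le L^2\cot(\pi/n)$. Equality holds for $h_j=\frac Ln(\cos\frac{2\pi j}n,\sin\frac{2\pi j}n)$ and $k=Gh/\|G\|$. By Theorem \ref{thmB},
\[
\alpha_c=(1+o(1))\,\frac{\beta}{L^2}\tan\frac\pi n\qquad\text{as }\beta\to0 .
\]
The order $1/n$ is correct uniformly in the condition number. Indeed, $H=2(n-1)$, so $\cT\le4nL$. One of the two coordinates of $(h,k)$ is a scalar pair with $\gamma\ge\Gamma/2\ge nL^2/12$. Theorem \ref{thmC} and Proposition \ref{prop1d} with $\mu=1_n/n$ give
\[
\frac{\beta}{640\,nL^2}\le\alpha_c\le\frac{576\,\beta}{nL^2}.
\]
The first inequality holds for all $L\ge\beta$, and the second for all $L\ge2304\beta$.

\subsection{An unbalanced graph}
Let agent $j$ send to itself, to agent $1$, and to agent $j+1$ if $j<n$. The balance equations show that $\pi_j$ is comparable to $2^{-j}$. From any vertex, the walk moves to $1$ with probability at least $1/3$. Hence $M_{j1}\le3$ and $M_{1i}\le3M_{ii}$, so that $H=O(2^n)$. Theorem \ref{thmC} therefore allows stepsizes of order $2^{-n}\beta/L^2$.

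On the other hand, $\delta\ge1/(n\pi_n)$, $S^2\ge1/(n^2\pi_n)$ and $\sigma\ge(\operatorname{tr}W-1)/(n-1)\ge1/6$. Thus $\alpha_0=O(n^32^{-5n/2}\beta/L^2)$.

\appendix
\section{An intuition behind the constant $\Gamma$}

This discussion is heuristic and is not used in the proofs. Suppose that the agents are near a point $p$ at distance $R$ from $x_*$. Their scaled gradients $g_j(p)$ can have size $\ell_j(R+\zeta)$ while nearly cancelling, so that $g_j(p)\approx(R+\zeta)h_j$ with $h$ admissible. By \eqref{stat}, agent $i$ then settles at the offset $-\alpha(R+\zeta)(Gh)_i$ from $p$.

The Hessians of the local costs turn these offsets into an error in the total gradient. Applied to the unit radial vector, the scaled Hessians give a second nearly admissible family $k$. The outward component of the error can therefore reach $\alpha\Gamma(R+\zeta)$, while strong convexity guarantees an inward pull of only $\beta R$. The two balance at
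\[
R=\frac{\alpha\Gamma\zeta}{\beta-\alpha\Gamma},
\]
and the outward force wins at every distance once $\alpha\Gamma>\beta$.

\end{document}
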